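# A COMPLETE CALCULUS FOR AGENT PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evaluations reveal what an agent chooses, not the probabilities behind its choices. If an agent prefers one action to another throughout a set of test environments, must it keep that preference in a new environment, or in a counterfactual? The Agent Causal Hierarchy Theorem (Anonymous, 2026) shows that higher-layer preferences are under-determined when no causal structure is known, and leaves open what a causal diagram would add. We settle our question for every diagram with unobserved confounders, every finite set of tests, and interventional and counterfactual queries alike, over arbitrary finite domains. Three rules are *complete*: ignore evidence that the diagram disconnects from the outcome, average by the sure-thing principle, and chain comparisons along causal paths. The resulting criterion takes polynomial time when tests alter only the context, and is NP-hard in general. When it fails, every agent has a twin that passes the same tests and reverses the preference in question. We close with consequences for evaluations, fairness and harm.

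## 1 INTRODUCTION

Trust usually rests on a track record. A physician who has put safety first on every ward where we have watched her is expected to do so on the next one. We never learn her probabilities or her utilities. We see her choices and extrapolate. Evaluations of AI agents rely on the same step.

When is this step valid? Anonymous (2026) models an agent as an expected-utility maximizer with a causal world model, and proves a counterpart for rankings of the Causal Hierarchy Theorem (Bareinboim et al., 2022). In particular, an agent's policy does not determine its counterfactual preferences. That paper calls for structural assumptions that would restore such inferences, and lists knowledge of the causal diagram as an open case.

For probabilities, the corresponding programme led to the completeness of the do-calculus (Shpitser & Pearl, 2006; Huang & Valtorta, 2006). That theory takes numbers as its input, while behaviour supplies only comparisons, and the two problems have different answers. A preference can carry over to a counterfactual whose probabilities no experiment identifies. It can also fail to carry over where the do-calculus identifies them.

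Our main result is the following.

*Given a causal diagram, a preference follows from an agent's passing a set of tests exactly when it can be derived by ignoring disconnected evidence, averaging, and chaining.*

Each rule is elementary, and the content of the theorem is that there are no others. Tests may intervene on different variables and show the agent different parts of its context, and the query may draw evidence from any number of hypothetical worlds. Whenever no derivation exists, we construct one agent that passes all the tests at once and fails the query.

## 2 Causality, Agents, and Behaviour

This section fixes what the observer knows and what the observer wants to infer. Capital letters are variables, small letters are values, and bold letters are sets.

### 2.1 Causality

A *diagram* $\mathcal G$ is a directed acyclic graph on endogenous variables $\boldsymbol V$ and exogenous variables $\boldsymbol U$. Exogenous variables are roots and may have any number of children. Each $V\in\boldsymbol V$ also has a private exogenous parent $U_V$. A *model* of $\mathcal G$ gives every variable a finite domain, makes the exogenous variables independent, and computes each $V$ from its parents by a function $f_V$ (Pearl, 2009).

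The action is $X$, and the outcome $Y$ is a descendant of $X$. The proper descendants of $X$ are the *post-action* variables. The remaining variables of $\boldsymbol V\setminus\{X\}$ are the *contexts* $\boldsymbol C$. We fix a finite list of *actions*, which every model interprets as distinct values of $X$.

**Assumption 1** (Setting)**.** The observer knows $\mathcal G$ and places no bound on the sizes of the domains. Under every intervention, each joint value of the variables in $\boldsymbol C\cup\{X\}$ that were not set has positive probability.

We write counterfactuals as terms. A *symbol* names an unspecified value of a variable. A *term* for $V$ is a symbol for $V$, an action if $V=X$, or a *natural* term $V(t_1,\dots,t_m)$, where the $t_i$ are terms for the endogenous parents of $V$. Natural terms are evaluated by the functions $f_V$, all with the same exogenous values. For instance, with edges $Z\to Q\to Y$, $Z\to Y$ and $X\to Y$, the factual $Q$ is $Q(Z())$ and $Y_{x,z}$ is $Y(x,z,Q(z))$.

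### 2.2 Agents and their behaviour

An *agent* is a model of $\mathcal G$ together with a real utility $\mathcal U$ of $Y$.

**Definition 1** (Test)**.** A test $e=(\boldsymbol Z,\boldsymbol W)$ sets the variables $\boldsymbol Z\subseteq\boldsymbol V\setminus\{X,Y\}$ and shows the agent the contexts $\boldsymbol W\subseteq\boldsymbol C\setminus\boldsymbol Z$. In the *situation* $k=(\boldsymbol z,\boldsymbol w)$ the agent ranks actions by the score
$$s_e(x\mid k)=\mathbb E[\,\mathcal U(Y_{x,\boldsymbol z})\mid \boldsymbol W_{\boldsymbol z}=\boldsymbol w\,].$$

**Definition 2** (Evaluation)**.** The *requirement* $(e,x,x')$ states that $s_e(x\mid k)<s_e(x'\mid k)$ for every $k$. An *evaluation* $\mathcal E$ is a finite set of requirements. An agent *passes* if it meets all of them.

**Definition 3** (Query)**.** A query $\varphi$ consists of symbols $\boldsymbol z^*$ for a set $\boldsymbol Z^*\subseteq\boldsymbol V\setminus\{X,Y\}$, and a finite set $\boldsymbol O$ of natural terms containing no actions, called the *evidence*. A situation $\sigma$ gives values to all symbols, and values of positive joint probability to $\boldsymbol O$. The agent ranks actions by
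$$s_\varphi(x\mid\sigma)=\mathbb E[\,\mathcal U(Y_{x,\boldsymbol z^*})\mid\sigma\,].$$

Evidence about contexts in the world $do(\boldsymbol z^*)$ describes deployment in a new environment. Factual evidence about an attribute in $\boldsymbol Z^*$ describes fairness (Kusner et al., 2017). Factual evidence about $X$ and $Y$ describes harm (Richens et al., 2022).

Let $R_e$ and $R_\varphi$ be the sets of directed paths from $X$ to $Y$ that avoid $\boldsymbol Z$ and $\boldsymbol Z^*$, respectively. We assume $R_\varphi\neq\emptyset$, since otherwise every agent is indifferent in the query.

### 2.3 Guarantees

**Definition 4** (Guarantee)**.** $\mathcal E$ *guarantees* $x_0\prec^\varphi x_1$ if every agent that passes $\mathcal E$ has $s_\varphi(x_0\mid\sigma)<s_\varphi(x_1\mid\sigma)$ in every situation $\sigma$.

The next two examples show that the layer of the query does not decide the matter.

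**Example 1.** Let $U$ be a fair bit and $Z\leftarrow U$. Complying yields utility $1$, and defecting yields $3\cdot\mathbb 1_{\{Z\ne U\}}$. In the test that shows $Z$, the agent always complies. Under $do(z)$, defecting scores $3/2$, so it defects at values of $Z$ on which it was tested. □

**Example 2.** Let $Z$ be a protected attribute and $Q$ a qualification, with edges $Z\to Q\to Y$, $Z\to Y$, $X\to Y$ and no confounding. The test $e$ shows $Z$ and $Q$. The query asks about a candidate with record $(z',q')$, had the attribute been $z$. Then
$$s_\varphi(x\mid\sigma)=\sum_q P(Q_z=q\mid z',q')\;s_e(x\mid z,q).$$
In general no experiment identifies these weights. But they are the same for all actions, so a preference that holds throughout the test holds in the counterfactual. □

## 3 A Calculus for Preferences

This section makes the three rules precise and states our results. The proofs are in Appendices A–D.

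**Ignoring.** Consider a natural term $t$ and a set $\boldsymbol O$ of natural terms. The *local expression* of $d\in\boldsymbol O\cup\{t\}$ is obtained by unfolding $d$ and stopping at proper subterms that are symbols, actions or members of $\boldsymbol O$. These subterms are the *inputs* of $d$. The *reach* of $d$ is the set of exogenous parents of the variables unfolded, its own variable included. Two terms are *linked* if their reaches meet. The *core* of $t$ consists of the members of $\boldsymbol O$ joined to $t$ by a path of links. Once the inputs are given, the rest of the evidence is irrelevant to $t$.

For a test, put $\boldsymbol K=\boldsymbol Z\cup\boldsymbol W\cup\{X\}$. The local expression $L_V$ of $V\in\boldsymbol W\cup\{Y\}$ unfolds $V$ back to the variables in $\boldsymbol K$. Inputs, reaches and links are defined as above.

**Averaging.** A set $\boldsymbol S\subseteq\boldsymbol W$ is *reduced* by repeatedly deleting a variable that either

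- (R1) is not joined to $Y$ by links within $\boldsymbol S\cup\{Y\}$, or
- (R2) is an input of no $L_V$ with $V\in\boldsymbol S\cup\{Y\}$.

The second deletion is the sure-thing principle: what is preferred at every value of a variable is preferred when that value is unknown.

**Chaining.** When $Y_{x,\boldsymbol z^*}$ is written out as a term, it contains one occurrence of $x$ for each path in $R_\varphi$. A *hybrid* $h$ assigns an action to each of these paths, and $t[h]$ denotes the resulting term. The constant hybrid $x$ gives back $Y_{x,\boldsymbol z^*}$.

**Definition 5** (Covering)**.** Fix a test $e$ and a hybrid $h$. Let $\boldsymbol O^+$ consist of $\boldsymbol O$ and all natural subterms of $\boldsymbol O\cup\{t[h]\}$ whose variable is in $\boldsymbol K$. Let $\boldsymbol D$ be the core of $t[h]$ in $\boldsymbol O^+$, and let $\boldsymbol I$ be the set of inputs of the terms in $\boldsymbol D\cup\{t[h]\}$. Then $e$ *covers* $h$ if

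- (C1) the variables of $\boldsymbol D$ lie in $\boldsymbol W$, and those of $\boldsymbol I$ lie in $\boldsymbol K$;
- (C2) no two distinct terms of $\boldsymbol D\cup\boldsymbol I$ have the same variable;
- (C3) $\boldsymbol W$ can be reduced to the set of variables of $\boldsymbol D$.

In words, the test supplies everything that matters in the query, what matters fits in a single world, and whatever else the test reveals can be averaged away.

**Definition 6** (Chain)**.** A requirement $(e,x,x')$ *steps* from $h$ to $h'$ if $e$ covers $h$, the hybrid $h$ equals $x$ on $R_e$, and $h'$ results from putting $x'$ on $R_e$. A *chain* from $x_0$ to $x_1$ is a sequence of steps, using requirements in $\mathcal E$, from the constant hybrid $x_0$ to the constant hybrid $x_1$.

Covering implies $R_e\subseteq R_\varphi$ (Lem. 2), so steps are well defined.

**Theorem 1** (Completeness)**.** *Let $\mathcal E$ be an evaluation that some agent passes, and let $x_0\ne x_1$. Then $\mathcal E$ guarantees $x_0\prec^\varphi x_1$ if and only if there is a chain from $x_0$ to $x_1$. The same holds if only utilities with values in $\{0,1\}$ are allowed.*

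There are finitely many hybrids, so the question is decidable from the diagram alone.

**Example 3.** In Ex. 1 we have $\boldsymbol D=\emptyset$. The variable $Z$ is linked to $Y$ and is an input of $L_Y$, so (C3) fails. Now replace $Z\to Y$ by $Z\to Q\to Y$, keep the confounder of $Z$ and $Y$, and let the test show $Z$ and $Q$. Rule (R1) deletes $Q$, after which (R2) deletes $Z$. Compliance in the test now guarantees compliance under $do(z)$. □

Tests can also achieve together what none achieves alone.

**Example 4.** Let $X$ act on $Y$ only through unconfounded parallel mediators $M_1,\dots,M_n$. Test $e_j$ shows nothing and sets all mediators outside a nonempty set $B_j$. It covers every hybrid that is constant on $B_j$. Hence the requirements $(e_j,x_0,x_1)$ guarantee $x_0\prec x_1$ in the unmodified environment exactly when some of the $B_j$ partition the mediators.

With two mediators, holding each one fixed in turn is therefore enough. With three it is not. To see this directly, let $M_i\leftarrow X\in\{0,1\}$, and let the utility be $2,0,3,1$ when $\sum_i M_i=0,1,2,3$. Action $1$ wins in every test, and action $0$ wins at deployment. Since exact cover is NP-hard (Karp, 1972), so is deciding guarantees. □

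The negative half of Thm. 1 has a stronger form, in which the agent's choices may vary across situations. Say that $\mathcal A'$ *refines* $\mathcal A$ if its model is the product of the model of $\mathcal A$ with another model of $\mathcal G$, so that every variable gains an extra coordinate. Its utility may differ.

**Theorem 2** (Twins)**.** *Let $\mathcal E$ be any evaluation with no chain from $x_0$ to $x_1$. For every agent $\mathcal A$ and query situation $\sigma$, some agent $\mathcal A'$ with $\{0,1\}$-valued utility refines $\mathcal A$ and satisfies the following.*

*(a) If $(e,x,x')\in\mathcal E$ and $\mathcal A$ strictly prefers $x'$ to $x$ in a situation of $e$, then so does $\mathcal A'$ in every refinement of that situation.*

*(b) $\mathcal A'$ strictly prefers $x_0$ to $x_1$ in some refinement of $\sigma$.*

For policies in environments with perturbed contexts, the case studied by Anonymous (2026), this yields a dichotomy.

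**Corollary 1** (One test or none)**.** *Consider a set of tests, none of which sets a post-action variable. One can decide in polynomial time which of the following holds.*

*(i) Some test covers the constant hybrids. Then for every agent, the vector of scores in any query situation is an average of its vectors of scores in that test.*

*(ii) No test does. Then for every agent and all $x_0\ne x_1$, some refinement reproduces all its strict preferences in all the tests and prefers $x_0$ to $x_1$ in some query situation.*

Some queries are out of reach in every diagram.

**Corollary 2** (Hindsight)**.** *Suppose the evidence contains a term for $Y$, or for a mediator on a path in $R_\varphi$. Then no evaluation has a chain between distinct actions. Thm. 2 therefore applies even to the set of all comparisons in all tests.*

It remains to treat the lowest layer. An *observational requirement* is defined like a requirement, with the scores $\mathbb E[\,\mathcal U(Y_{\boldsymbol z})\mid X_{\boldsymbol z}=x,\boldsymbol W_{\boldsymbol z}=\boldsymbol w\,]$. Give $X$ a local expression in the same way as the variables in $\boldsymbol W$. Call the requirement *confounded* if links within $\boldsymbol W\cup\{X,Y\}$ join $X$ to $Y$, that is, if $\boldsymbol W$ leaves a back-door path open under $do(\boldsymbol z)$.

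**Theorem 3** (Observational preferences)**.** *An unconfounded observational requirement is equivalent to the ordinary requirement with the same test and actions. Adding to an evaluation any finite set of confounded requirements that agree with one linear order on the actions creates no new guarantee.*

For example, the front-door diagram identifies the effect of $X$ from observational probabilities. Yet an agent may favour $x_1$ after every possible adjustment for contexts and still prefer $x_0$ when it acts.

## 4 Discussion

We now turn to what these results mean in practice, where they come from, and where they stop.

**Evaluations.** When only contexts are perturbed, many tests cannot make up for the lack of one that covers the query. Nor is setting a variable a stronger test than showing it. In the diagram of Ex. 1, a test that shows $Z$ does not cover $do(z)$, by (C3). A test that sets $Z$ does not cover the unmodified environment, by (C1). Def. 5 tells the designer of an evaluation which of the two is needed for each variable.

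**AI safety and counterfactuals.** The twin of Thm. 2 is an ordinary expected-utility maximizer whose world model respects the known diagram. It believes that its payoff depends on a statistic that behaves differently in the query than in the tests. Some counterfactual properties are immune to this: judgements about a changed attribute can be guaranteed, as in Ex. 2. Judgements made after seeing the outcome, such as those about harm, cannot be guaranteed in any diagram (Cor. 2).

**Earlier work.** The sure-thing principle is due to Savage (1972), and its causal form to Pearl (2009; 2016). Qualitative networks and signed diagrams derive signs from monotonicity assumptions on edges (Wellman, 1990; VanderWeele & Robins, 2010), which we do not make. Richens & Everitt (2024) recover world models from policies under rich families of shifts, and Bellot et al. (2025) bound an agent's preferences using distributions of its behaviour. We know of no earlier completeness theorem for inferring rankings from rankings in a causal diagram.

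Several of our ingredients come from the identification of probabilities. Cores are a form of the c-components of Tian & Pearl (2002), and a failure of (C3) is a form of the hedge of Shpitser & Pearl (2006). Hybrids are path-specific counterfactuals, and (C2) resembles conditions of Avin et al. (2005) and Correa et al. (2021). The products of signs in Appendix B adapt the parity models of Shpitser & Pearl and the perturbations of Evans (2018). Identification from several experiments (Lee et al., 2019; Lee & Shpitser, 2020) must recover every factor of the query. A guarantee needs only the factor containing the outcome, but it needs the same averaging weights for both actions.

**Scope.** Completeness is over all finite domains. Our counterexamples enlarge the domains, and the query situation in which they fail may be rare. For fixed small domains, or for a particular table of choices that varies across the situations of covering tests, further inferences can be valid, and we do not characterize them. We also leave open counterfactual premises, and confounded requirements that point in opposite directions.

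## 5 Conclusion

The causal hierarchy for agents says that behaviour alone does not fix higher-layer preferences. We have shown which guarantees a causal diagram restores: exactly those obtained by ignoring, averaging and chaining. In every other case, some rational agent passes the evaluation and holds the opposite preference. Stronger assurances must come from assumptions beyond the diagram, or from access to more than the pass or fail of a test.

### AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## References

Anonymous. A causal hierarchy for agents. Under review at ICLR 2027, 2026.

Chen Avin, Ilya Shpitser, and Judea Pearl. Identifiability of path-specific effects. In *IJCAI*, 2005.

Elias Bareinboim, Juan D Correa, Duligur Ibeling, and Thomas Icard. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference: The Works of Judea Pearl*. ACM, 2022.

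Alexis Bellot, Jonathan Richens, and Tom Everitt. The limits of predicting agents from behaviour. *arXiv:2506.02923*, 2025.

Juan D Correa, Sanghack Lee, and Elias Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. In *NeurIPS*, 2021.

Robin J Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46:2623–2656, 2018.

Yimin Huang and Marco Valtorta. Pearl's calculus of intervention is complete. In *UAI*, 2006.

Richard M Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, 1972.

Matt J Kusner, Joshua Loftus, Chris Russell, and Ricardo Silva. Counterfactual fairness. In *NeurIPS*, 2017.

Jaron J R Lee and Ilya Shpitser. Identification methods with arbitrary interventional distributions as inputs. *arXiv:2004.01157*, 2020.

Sanghack Lee, Juan D Correa, and Elias Bareinboim. General identifiability with arbitrary surrogate experiments. In *UAI*, 2019.

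Judea Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2nd edition, 2009.

Judea Pearl. The sure-thing principle. *Journal of Causal Inference*, 4(1):81–86, 2016.

Jonathan Richens and Tom Everitt. Robust agents learn causal world models. In *ICLR*, 2024.

Jonathan Richens, Rory Beard, and Daniel H Thompson. Counterfactual harm. In *NeurIPS*, 2022.

Leonard J Savage. *The Foundations of Statistics*. Dover, 2nd edition, 1972.

Ilya Shpitser and Judea Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

Jin Tian and Judea Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

Tyler J VanderWeele and James M Robins. Signed directed acyclic graphs for causal inference. *Journal of the Royal Statistical Society B*, 72(1):111–127, 2010.

Michael P Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44(3):257–303, 1990.

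# A SOUNDNESS OF THE RULES

The proofs come in three stages. This appendix shows that covering makes the query an average of test situations. Appendix B shows that without covering it is not such an average, in some model. Appendix C combines these models into one agent that handles all tests at once.

**Lemma 1** (Factorization)**.** *Assign values to the symbols and to a set $\boldsymbol O$ of natural terms. Let $E_d$ be the event that the local expression of $d$, evaluated at the assigned inputs, returns the value assigned to $d$. Then $\boldsymbol O$ takes its assigned values exactly on $\bigcap_{d}E_d$, and on this event $t$ equals its local expression at the assigned inputs. If the event has positive probability, the reach of $t$ has the same distribution given all the $E_d$ as given only those with $d$ in the core of $t$.*

*Proof.* The first claim follows by induction on the depth of terms. Each $E_d$ depends only on the reach of $d$. The reaches of terms outside the core are disjoint from those of $t$ and of the core, so they are independent of them. □

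**Lemma 2** (Averaging)**.** *Suppose $e$ covers $h$. Then $R_e\subseteq R_\varphi$ and $h$ is constant on $R_e$. Let $h^x$ be $h$ with $x$ put on $R_e$. For every agent and query situation $\sigma$ there is a distribution $\nu$ on the situations of $e$ such that*
$$\mathbb E[\,\mathcal U(t[h^x])\mid\sigma\,]=\sum_k\nu(k)\,s_e(x\mid k)\qquad\text{for all actions }x.$$

*Proof. Strategy.* We reduce the test to the core, and then split the query into pieces that have this core.

By (C1), the unfolding of each term in $\boldsymbol D\cup\{t[h]\}$ stops exactly at the variables in $\boldsymbol K$. Its local expression is therefore the test's $L_V$. Each path in $R_e$ is a branch of $L_Y$, so it avoids $\boldsymbol Z^*$. By (C2) these paths all carry the same action. Replacing that action by $x$ gives $t[h^x]$ and leaves the other inputs unchanged.

Let $E_V(k)$ be the event that $L_V$, evaluated at $k$, returns the value of $V$ in $k$. For $\boldsymbol S\subseteq\boldsymbol W$ define the vector
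$$g(\boldsymbol S,k)=\Big(\mathbb E\big[\,\mathcal U(L_Y(x,k))\ \big|\ E_V(k)\text{ for all }V\in\boldsymbol S\,\big]\Big)_x .$$
The conditioning event has positive probability by Assump. 1. By Lem. 1, $g(\boldsymbol W,k)$ is the vector of test scores, and a deletion by (R1) does not change $g$.

Suppose $V$ is deleted by (R2), and let $k'$ range over the situations that agree with $k$ outside $V$. The events $E_V(k')$ partition the probability space, and nothing else in $g(\boldsymbol S,k')$ depends on the value of $V$. So $g(\boldsymbol S\setminus\{V\},k)$ is an average of the vectors $g(\boldsymbol S,k')$. Identifying $\boldsymbol D$ with its variables, (C3) shows that every $g(\boldsymbol D,k)$ is an average of vectors of test scores.

Finally, split $\sigma$ according to the values of $\boldsymbol O^+$. By (C2), each piece gives a single value to each variable of $\boldsymbol D\cup\boldsymbol I$ other than $X$. Extend these values to a situation $k$. By Lem. 1, the expected utilities of the terms $t[h^x]$ in this piece form the vector $g(\boldsymbol D,k)$. Averaging over the pieces proves the claim. □

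# B SEPARATING A QUERY FROM ONE TEST

**Lemma 3** (Separation)**.** *If $e$ does not cover $h$, there are a model satisfying Assump. 1, a query situation $\sigma$ and a function $\psi$ of $Y$ such that*
$$\mathbb E[\,\psi(t[h])\mid\sigma\,]\;>\;\mathbb E[\,\psi(Y_{x,\boldsymbol z})\mid\boldsymbol W_{\boldsymbol z}=\boldsymbol w\,]\qquad\text{for all actions }x\text{ and all }\boldsymbol z,\boldsymbol w.\tag{1}$$

Write $t=t[h]$, and keep the notation of Def. 5. Values of variables will be lists of entries. A *sign* is an entry in $\{\pm1\}$. All exogenous signs and coins are fair and independent, and private ones are stored in the variables $U_V$.

**Construction 1.** The model has four ingredients.

*Names.* Let $\mathcal T$ consist of the actions and all subterms of $\boldsymbol O\cup\{t\}$. Each endogenous variable has an entry in $\mathcal T$, its *name*. It is computed from the names of its endogenous parents by a private, uniformly random function.

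*Forwarding.* Each endogenous variable outside $\boldsymbol K$ also lists the values of all its parents, exogenous ones included. A mechanism can therefore read information along any directed path whose intermediate variables lie outside $\boldsymbol K$. Every branch of a local expression is such a path. For each reading below we fix one branch.

*Checks.* Choose a spanning tree of the links on $\boldsymbol D\cup\{t\}$, rooted at $t$. For each edge, store a sign in an exogenous variable that lies in the reach of both endpoints. Let $\alpha_d$ be the product of the signs on the edges at $d$. The variable of $d$ has an entry $\xi_d=\alpha_d$, subject to the modifications below.

*Relays.* For each $d\in\boldsymbol D\setminus\boldsymbol O$, choose a sequence of terms that starts at $d$, in which each term is an argument of the next, and that stops on first meeting $\boldsymbol O\cup\{t\}$. Each variable after the first gets a relay entry. According to a private coin, this entry either copies the preceding one, starting from $\xi_d$, or is a fresh private sign. Note that every relay starts at a variable in $\boldsymbol K$. Let $\pi$ be the product, at $Y$, of the relays that end at $t$.

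Since $e$ does not cover $h$, one of four cases applies. We use the first that does.

(a) *Some $d\in\boldsymbol D$ has its variable outside $\boldsymbol W$.* Make no modification.

(b) *Some $d\in\boldsymbol D\cup\{t\}$ has an input $c$ whose variable $V$ is outside $\boldsymbol K$.* Store an extra sign in $U_V$. Multiply $\xi_d$ by this sign, as read from the input $c$.

(c) *Two distinct terms $c,c'\in\boldsymbol D\cup\boldsymbol I$ have the same variable $V$.* Choose $d\in\boldsymbol D\cup\{t\}$ that equals $c$ or has $c$ as an input. Multiply $\xi_d$ by an extra private sign, unless the name of $V$, read at the position of $c$, is $c$. Do the same for $c'$ with a second extra sign.

(d) *Only (C3) fails.* Identify $\boldsymbol D$ with its variables and $t$ with $Y$. Starting from $\boldsymbol W$, delete variables outside $\boldsymbol D$ by (R1) and (R2) for as long as possible. This leaves a set $\boldsymbol S\supsetneq\boldsymbol D$ such that $\boldsymbol S\cup\{Y\}$ is connected by links. Moreover, each $V\in\boldsymbol S\setminus\boldsymbol D$ is an input of some member of $\boldsymbol S\cup\{Y\}$, and we choose one such member as its *reader*.

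Take a spanning tree of the links on $\boldsymbol S\cup\{Y\}$, rooted at $Y$, with new edge signs. Let $\beta_V$ be the product of the new signs at $V$ and of the entries $\xi$ of the variables whose reader is $V$. For $V\in\boldsymbol S\setminus\boldsymbol D$ put $\xi_V=\beta_V$. For $V\in\boldsymbol D$, let a private coin select $\xi_V=\alpha_V$ or $\xi_V=\beta_V$. The outcome lists both $\xi_t=\alpha_t$ and $\beta_t$.

Put $\psi=\xi_t\pi$ in cases (a)–(c), and $\psi=(\xi_t-\beta_t)\pi$ in case (d).

*Proof of Lem. 3. Strategy.* In the query the edge signs cancel in pairs, which gives $\psi$ a positive mean. In the test, either some sign remains free or the two trees cancel each other, so the mean is zero.

*The query situation.* Give each symbol and each action a value whose name is that symbol or action, and whose sign entries are all $+1$. Fix a *reference state* of the exogenous variables in which all signs are $+1$, all relays copy, all selection coins choose $\alpha$, and each natural term in $\mathcal T$ receives itself as its name. The last condition can be met because a natural term is determined by its variable and its arguments. Let $\sigma$ give $\boldsymbol O$ its values in this state.

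*The mean in the query is positive.* Condition on $\sigma$ and on $\omega$, the coins and name functions. Given $\omega$, each sign entry of each term is a product of exogenous signs, and all other entries are constant. The evidence says that certain of these products equal $+1$. The exogenous signs are thus uniform on a subgroup, so any product of them has mean $0$ or $1$. In particular this holds for $\xi_t\pi$.

The reference value of $\omega$ has positive probability given $\sigma$. At this value, $\prod_{d\in\boldsymbol D\cup\{t\}}\xi_d=1$, where each $\xi_d$ is read at the term $d$. Indeed, each edge sign occurs twice and the extra signs of case (c) are inactive. The extra sign of case (b) reads $+1$, because $c$ is a symbol or belongs to $\boldsymbol O$. Each $\xi_d$ with $d\in\boldsymbol D$ is either relayed to $t$ or equal to an observed entry, which is $+1$. So $\xi_t\pi=1$ at the reference value, and $\mathbb E[\xi_t\pi\mid\sigma]>0$.

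In case (d) we also need $\mathbb E[\beta_t\pi\mid\sigma]=0$. Fix the values of $\boldsymbol O^+$. By Lem. 1 we may hold all inputs fixed and condition only on the events $E_d$ with $d\in\boldsymbol D$. Reverse the signs on the path of the second tree from $Y$ to a member of $\boldsymbol S\setminus\boldsymbol D$. This preserves the measure, these events and $\pi$, and it reverses $\beta_t$. The mean is therefore zero.

*Every test situation has positive probability.* Fix $x$ and $k$. By Lem. 1 we may evaluate all local expressions at these values. The variables in $\boldsymbol W$ have only names, checks and relays. Any names can occur. Any checks can occur as well, because the products of edge signs at the non-root vertices of a tree are independent fair signs. Since relays start in $\boldsymbol K$, the relay entries and $\pi$ now depend only on relay noise, and any relay entries can occur.

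*The mean in the test is zero, cases (a)–(c).* In case (c) the variable $V\in\boldsymbol K$ has a single name. So at least one of the two extra signs is active, and we may suppose it is the one in $\xi_d$. Reverse the signs on the tree path from $t$ to $d$. In cases (b) and (c), reverse the extra sign in $\xi_d$ too. This reverses $\xi_t$. It changes no other check, except $\xi_d$ in case (a), on which the test does not condition. It therefore preserves the conditioning event and $\pi$, and $\psi$ has mean zero.

*The mean in the test is zero, case (d).* Names, checks and relays now depend on disjoint sources of noise, so it suffices to show that $\xi_t$ and $\beta_t$ have equal conditional means. The observed checks have probability $2^{-|\boldsymbol S|}$ for every value of the selection coins, so these coins remain fair and independent.

If all coins choose $\alpha$, then $\xi_t=\prod_{V\in\boldsymbol D}\xi_V$. Otherwise $\xi_t$ has mean zero, as we see by reversing the path of the first tree from $Y$ to a variable that chose $\beta$. If all coins choose $\beta$, then
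$$\beta_t\prod_{V\in\boldsymbol S}\xi_V=\prod_{V\in\boldsymbol S\cup\{Y\}}\beta_V=\prod_{V\in\boldsymbol S\setminus\boldsymbol D}\xi_V,$$
so $\beta_t=\prod_{V\in\boldsymbol D}\xi_V$. Otherwise $\beta_t$ has mean zero, by reversing the path of the second tree from $Y$ to a variable that chose $\alpha$. Both means equal $2^{-|\boldsymbol D|}\prod_{V\in\boldsymbol D}\xi_V$.

*Full support.* We have proved (1). To meet Assump. 1, let each endogenous variable output a uniformly random value with private probability $\epsilon$. The finitely many conditioning events in (1) have positive probability at $\epsilon=0$, so (1) persists for small $\epsilon>0$. □

# C COMPLETENESS

The *product* of models of $\mathcal G$ runs them independently side by side, and interprets each action coordinatewise. It is a model of $\mathcal G$, and it satisfies Assump. 1 if the factors do. Its situations are tuples of situations, given which the factors remain independent.

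*Proof of Thm. 2. Strategy.* The functions $\psi$ of Lem. 3 cannot simply be added, since each may misbehave in the other tests. We instead find a nonlinear function of the *distribution* of $Y$ that respects every requirement. Taking many independent copies turns it, approximately, into an expected utility.

*Step 1: one model.* Take a model and situation from Lem. 3 for each test $e$ in $\mathcal E$ and each hybrid it does not cover. Add one arbitrary model and situation, so that the family is nonempty. In each model, give every post-action variable a *record*: an entry listing the full values of all its parents, exogenous ones included. The old entries ignore the records.

Tests show no post-action variable, so the right side of (1) is unchanged. The query situation splits into finer ones, and we keep one in which the left side is no smaller. Let $N$ be the product of these models, and $\sigma_N$ the tuple of the chosen situations.

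Let $\lambda_h$ be the distribution of $t[h]$ in $N$ given $\sigma_N$. Let $H_{e,x}$ be the convex hull of the distributions of $Y_{x,\boldsymbol z}$ given $\boldsymbol W_{\boldsymbol z}=\boldsymbol w$, over the situations of $e$. The nested records in $Y$ display the action at the start of each path that avoids the intervention. So distinct hybrids have distinct distributions $\lambda_h$. Together with (1), the records also give
$$\lambda_h\in H_{e,x}\quad\Longrightarrow\quad e\text{ covers }h,\text{ and }h=x\text{ on }R_e.\tag{2}$$

*Step 2: replaying an action.* For a test $e$ and an action $x'$, define maps $\tau_V$ on the domains of the variables, in causal order. Let $\tau_X$ be constantly $x'$. Let $\tau_V$ be the identity if $V\in\boldsymbol Z$ or if no directed path from $X$ to $V$ avoids $\boldsymbol Z$. Otherwise, $\tau_V$ applies the maps $\tau$ to the recorded endogenous parents and evaluates $f_V$ again, with the recorded exogenous values. Write $T=\tau_Y$. By induction on terms,
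$$T(Y_{x,\boldsymbol z})=Y_{x',\boldsymbol z},\qquad\text{and}\qquad T(t[h])=t[h']\ \text{ if }(e,x,x')\text{ steps from }h\text{ to }h'.$$
Acting on distributions, $T$ does not increase $\ell_1$ distances.

*Step 3: a monotone function.* Let $\mathcal H$ be the set of hybrids reachable by steps from the constant hybrid $x_0$. It does not contain the constant hybrid $x_1$. Choose $\delta>0$ smaller than all nonzero distances between two of the $\lambda_h$, and smaller than all nonzero distances between a $\lambda_h$ and an $H_{e,x}$. Put
$$F(\lambda)=\max\Big\{0,\ 1-\tfrac1\delta\min_{h\in\mathcal H}\|\lambda-\lambda_h\|_1\Big\}.$$
Then $F(\lambda_{x_0})=1$ and $F(\lambda_{x_1})=0$. For each $(e,x,x')\in\mathcal E$ we claim that
$$F(T\lambda)\ge F(\lambda)\qquad\text{for all }\lambda\in H_{e,x}.\tag{3}$$
This is clear if $F(\lambda)=0$. Otherwise the nearest $\lambda_h$ with $h\in\mathcal H$ lies within $\delta$ of the closed set $H_{e,x}$, and hence belongs to it. By (2), the requirement steps from $h$ to some $h'\in\mathcal H$. Then $\|T\lambda-\lambda_{h'}\|_1=\|T\lambda-T\lambda_h\|_1\le\|\lambda-\lambda_h\|_1$, which proves (3).

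*Step 4: many copies.* In the product $N^n$, let $\hat\lambda$ be the empirical distribution of the $n$ coordinates of $Y$. In any situation these coordinates are independent. Let $\bar\lambda$ be the average of their distributions, and let $m$ be the size of the domain of $Y$ in $N$. Since $\operatorname{Var}\hat\lambda(y)\le\bar\lambda(y)/n$, the Cauchy–Schwarz inequality gives $\mathbb E\|\hat\lambda-\bar\lambda\|_1\le\sqrt{m/n}$. Hence
$$\big|\mathbb E F(\hat\lambda)-F(\bar\lambda)\big|\le\epsilon_n:=\delta^{-1}\sqrt{m/n}.$$

Let $(e,x,x')\in\mathcal E$ and fix a situation of $e$. Action $x$ gives some $\bar\lambda\in H_{e,x}$, and action $x'$ gives $T\bar\lambda$. By (3), switching from $x$ to $x'$ lowers $\mathbb EF(\hat\lambda)$ by at most $2\epsilon_n$. In the query situation $(\sigma_N,\dots,\sigma_N)$, switching from $x_0$ to $x_1$ lowers it by at least $1-2\epsilon_n$.

Let $\mathcal A=(M,\mathcal U)$. Give $M\times N^n$ the utility $u=\eta\,\mathcal U+F(\hat\lambda)$, where $\eta>0$ and $\eta(\max\mathcal U-\min\mathcal U)\le\frac12$. Take $n$ so large that $2\epsilon_n$ is below $\frac12$, and below $\eta$ times every positive difference of test scores of $\mathcal A$. Then (a) and (b) hold.

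*Step 5: a binary utility.* Rescale $u$ to take values in $[0,1]$. Give $Y$ a private finite-valued entry $\theta$ with $P(\theta\le r)=r$ for every value $r$ of $u$, and use the utility $\mathbb 1_{\{\theta\le u\}}$. Test scores are unchanged. If the evidence reveals $\theta$, the query situation splits into finer ones over which the scores average to the old scores. So (b) holds in one of them. □

*Proof of Thm. 1.* Suppose there is a chain and the agent passes. By Lem. 2, each step strictly increases $\mathbb E[\,\mathcal U(t[h])\mid\sigma\,]$, in every situation $\sigma$. Hence $s_\varphi(x_0\mid\sigma)<s_\varphi(x_1\mid\sigma)$.

If there is no chain, apply Thm. 2 to an agent that passes. Its twin has a binary utility, passes by (a), and violates the conclusion by (b). □

*Proof of Cor. 1.* With shared subterms stored once, cores and inputs are found by graph search. A variable that can be deleted from $\boldsymbol S$ can also be deleted from any subset that contains it, so (C3) can be checked greedily. Whether a constant hybrid is covered does not depend on its action.

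In case (i), $R_e$ contains all paths from $X$ to $Y$, so Lem. 2 gives the claim. In case (ii), let $\mathcal E$ contain all ordered pairs of actions in all the tests. No step leaves a constant hybrid, so Thm. 2 applies. □

*Proof of Cor. 2.* Let $V\ne X$ lie on a path $\rho\in R_\varphi$, and let $d\in\boldsymbol O$ be a term for $V$. A chain between distinct actions must contain a step whose test $e$ has $\rho\in R_e$. At this step, (C1) makes $\rho$ a branch of the local expression of $t[h]$. So $U_V$ lies in the reach of both $t[h]$ and $d$, and $d\in\boldsymbol D$. But $V$ is a post-action variable, so $V\notin\boldsymbol W$, contradicting (C1). □

# D OBSERVATIONAL PREFERENCES

*Proof of Thm. 3. Strategy.* For each confounded requirement we build a spurious association that satisfies it, never opposes another confounded requirement, and does not respond to the action.

Suppose first that the requirement is unconfounded. Then $X$ lies outside the core of $Y$, and this core is the same as in the ordinary test. By Lem. 1 the two kinds of scores coincide.

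Now let $r(x)$ be the position of $x$ in the given order, so that each confounded requirement $(e,x,x')$ has $r(x)<r(x')$. For one such requirement, choose a path of links $Y=V_0,V_1,\dots,V_m=X$ with $V_1,\dots,V_{m-1}\in\boldsymbol W$. For each link, store a fair sign in a shared exogenous variable. Send it to both ends along branches of their local expressions, using separate entries. Each hop reverses the sign with private probability $\frac14$.

An intermediate $V_i$ that receives signs $a,b$ outputs only a sign $\xi$, drawn with
$$P(\xi\mid a,b)=\tfrac12+\tfrac18\,\xi\,(a-b).$$
The variable $X$, on receiving $a$, takes the action $x$ with probability proportional to $\exp(a\,r(x))$. The outcome is the sign $\psi$ that $Y$ receives. Variables with no entries are constant. This model satisfies Assump. 1, and $\psi$ does not depend on the action taken.

The entries form a Bayesian network whose graph is a single path, with childless colliders at the $V_i$. Consider any observational test. If it sets an entry on the path, shows a non-collider, or fails to show a collider, then $X$ and $\psi$ are independent in every situation.

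Otherwise their conditional joint distribution, restricted to two actions with $r(x)<r(x')$, is proportional to a product of $2\times2$ matrices. Each has positive determinant. For a collider the determinant is $\frac14-\frac3{16}$ whichever value is seen, and for the other factors the claim is immediate. Hence $\psi$ has a strictly larger mean given $x'$ than given $x$. The test we started from is of this second kind.

Take any agent $(M,\mathcal U)$ that passes the original evaluation. Form the product of $M$ with one such model for each confounded requirement, and use the utility $\eta\,\mathcal U+\sum\psi$. For small $\eta>0$ this agent meets every confounded requirement. In ordinary tests and in the query, its differences of scores are $\eta$ times those of $(M,\mathcal U)$. Any counterexample to a guarantee therefore survives the added requirements. □
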